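\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\QSL}{\mathsf{QSL}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\SLB}{\mathsf{SL}^{\mathbb{B}}}
\newcommand{\Vals}{\mathsf{Vals}}
\newcommand{\Locs}{\mathsf{Locs}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\emp}{\mathsf{emp}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Zero}{\mathit{Zero}}
\newcommand{\One}{\mathit{One}}
\newcommand{\wand}{\mathbin{-\!\star}}
\newcommand{\bigsep}{\mathop{\bigstar}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}
\title{One Classical Entailment of Quasi-Linear Size Suffices for Probability-Valued Quantitative Separation Logic with Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Classical Entailment Suffices}
\institute{}
\maketitle

\begin{abstract}
Batz et al.\ reduce an entailment in their probability-valued quantitative separation logic ($\QSL$) to exponentially many entailments of exponential size in classical separation logic ($\SL$). We show that, for an input of length $n$, a single $\SL$ entailment of size $n\cdot\mathrm{polylog}\,n$ suffices and can be computed in polynomial time. This holds for all connectives of their logic and for arbitrary atoms, provided that equalities and disequalities are available. The reduction adds existential quantifiers, but no negations or spatial connectives.

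A second reduction, of size $n^2\cdot\mathrm{polylog}\,n$, adds no quantifiers. It also needs the atoms $\true$, $\emp$ and points-to, and it requires the premises of magic wands to be points-to atoms with unquantified addresses.

We deduce that quantitative entailment is $\Pi_2^P$-complete for symbolic heaps without inductive predicates, \textsc{PSpace}-complete for quantifier- and wand-free formulae with list segments, and \textsc{2ExpTime}-complete for a guarded quantifier- and wand-free fragment with progressing, connected and established inductive definitions.
\end{abstract}

\section{Introduction}

\emph{Separation logic} ($\SL$)~\cite{Reynolds} describes the memory of pointer programs by means of two spatial connectives, the separating conjunction $\star$ and the magic wand $\wand$. Verification tools built on it turn their proof obligations into \emph{entailments}. For many fragments of $\SL$, the exact complexity of deciding entailments is known~\cite{AGHKO,DLM,EIP-BSR,MPZ}.

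\emph{Quantitative separation logic} ($\QSL$)~\cite{QSL} plays the same role for pointer programs that flip coins. Its formulae map states to numbers, such as the probability of terminating without a memory error. An entailment $f\models g$ says that $f$ is pointwise at most $g$.

Batz, Fesefeldt, Jansen, Katoen, Ke{\ss}ler, Matheja and Noll~\cite{Source} introduced a probability-valued syntax for $\QSL$ and reduced its entailment problem to that of $\SL$. For each probability $\theta$ they build an $\SL$ formula $\lceil\theta\preceq f\rceil$ that holds exactly where $f$ is at least $\theta$. Their main theorem~\cite[Thm.~5]{Source} states that $f\models g$ iff $\lceil\theta\preceq f\rceil\models\lceil\theta\preceq g\rceil$ for all $\theta$ in a computable finite set. If $f$ has $p$ convex combinations, products and separating conjunctions, there are $2^{O(p)}$ such entailments, and the size of $\lceil\theta\preceq f\rceil$ is bounded by $O(|f|)\cdot2^{O(p^2)}$~\cite[Thms.~6 and~7]{Source}. The authors note that they know of no method for quantitative entailments without a blow-up of this kind. To our knowledge, their bounds have not been improved since.

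This paper removes both exponentials.

\paragraph{Contributions.} Let $n$ be the total length of $f$ and $g$, with probabilities written in binary. We write $\Ot(n)$ for $O(n\log^c n)$ with a constant $c$.
\begin{itemize}
\item For every set of atoms that contains equalities and disequalities, we reduce $f\models g$ in polynomial time to \emph{one} $\SL$ entailment of size $\Ot(n)$ (Theorem~\ref{thm:main}). The full syntax of~\cite{Source} is covered. Each spatial connective of the input appears exactly once in the output.
\item That reduction introduces existential quantifiers. We give a second one, of size $\Ot(n^2)$, that introduces none (Theorem~\ref{thm:noquant}). It also needs the atoms $\true$, $\emp$ and points-to, and every wand must have a points-to premise with an unquantified address.
\item We determine the complexity of entailment in three fragments of $\QSL$: existential formulae over the basic atoms, quantifier-free formulae with list segments or points-to wands, and guarded formulae with inductive predicates (Theorems~\ref{thm:ex}--\ref{thm:guarded}). The first result makes lower bounds decidable for the loop- and allocation-free programs and symbolic-heap specifications for which~\cite{Source} decides upper bounds.
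\end{itemize}

\paragraph{Outline.} Section~\ref{sec:prelim} recalls the two logics. Section~\ref{sec:single} proves the main theorem, and Section~\ref{sec:cells} gives the reduction without new quantifiers. Section~\ref{sec:app} derives the complexity bounds. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:concl}. Three technical lemmas are proved in the appendix.

\section{(Quantitative) Separation Logic}\label{sec:prelim}

\subsection{States and Atoms}

Fix a countably infinite set $\Vals$ of values, an infinite set $\Locs\subseteq\Vals$ of locations, and a record length $k\ge1$. A \emph{stack} $s$ maps variables to values. A \emph{heap} $h$ is a finite partial map from $\Locs$ to $\Vals^k$, whose entries we call \emph{cells}. A \emph{state} is a pair $(s,h)$. We write $h_1\uplus h_2$ for the union of heaps with disjoint domains.

Both logics are parameterized by a set $\A$ of \emph{atoms} with given semantics. The truth of an atom depends only on the heap and on the variables written in the atom. An atom is \emph{pure} if it does not depend on the heap. \emph{Throughout, we assume that $\A$ contains the pure atoms $x=y$ and $x\ne y$ for all variables $x,y$.} All concrete atom sets in~\cite{Source} do. Other standard atoms are $\true$, the empty-heap atom $\emp$, and the points-to atom $x\mapsto(y_1,\dots,y_k)$. The last one holds iff the heap is a single cell with address $s(x)$ and content $(s(y_1),\dots,s(y_k))$.

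\subsection{Separation Logic}

Formulae of $\SL[\A]$ are built from atoms by $\neg,\wedge,\vee,\exists,\forall,\star$ and $\wand$. Quantifiers range over $\Vals$. We have $(s,h)\models\chi\star\chi'$ iff $h=h_1\uplus h_2$ for some $h_1,h_2$ with $(s,h_1)\models\chi$ and $(s,h_2)\models\chi'$. We have $(s,h)\models\chi\wand\chi'$ iff $(s,h\uplus h')\models\chi'$ for all $h'$ disjoint from $h$ with $(s,h')\models\chi$. The entailment $\chi\models\chi'$ holds if every model of $\chi$ is a model of $\chi'$.

As an intermediate language we use $\SLB[\A]$. It adds Boolean variables $b$, with \emph{literals} $b$ and $\bar b$, and Boolean quantifiers $\exists b$. Its models are triples $(s,h,\eta)$, where $\eta$ assigns $0$ or $1$ to each Boolean variable. The truth of a literal depends on $\eta$ alone.

\subsection{Quantitative Separation Logic}

\begin{definition}[\cite{Source}]
The formulae of $\QSL[\A]$ are given by
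\begin{align*}
f\ ::=\ {}&[\psi]\ \mid\ [\pi]\cdot f+[\neg\pi]\cdot f\ \mid\ q\cdot f+(1-q)\cdot f\ \mid\ f\cdot f\ \mid\ 1-f\\
\mid\ {}&\max(f,f)\ \mid\ \min(f,f)\ \mid\ \sup x\colon f\ \mid\ \inf x\colon f\ \mid\ f\star f\ \mid\ [\psi]\wand f,
\end{align*}
where $\psi,\pi\in\A$, the guard $\pi$ is pure, and $q\in[0,1]$ is rational.
\end{definition}

A formula has a value $\sem f(s,h)\in[0,1]$ in each state. The value of $[\psi]$ is $1$ if $\psi$ holds and $0$ otherwise. Arithmetic operations act pointwise, $\sup x$ and $\inf x$ range over all values of $x$, and
\begin{align*}
\sem{f\star g}(s,h)&=\max\{\sem f(s,h_1)\cdot\sem g(s,h_2)\mid h=h_1\uplus h_2\},\\
\sem{[\psi]\wand f}(s,h)&=\inf\{\sem f(s,h\uplus h')\mid h'\text{ disjoint from }h,\ (s,h')\models\psi\},
\end{align*}
with $\inf\emptyset=1$. We call $\psi$ the \emph{premise} of the wand and regard the wand as a unary connective. We call $1-f$ a \emph{complement}. The entailment $f\models g$ means that $\sem f(s,h)\le\sem g(s,h)$ in all states.

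The Boolean choice $[\pi]\cdot f+[\neg\pi]\cdot g$ equals $\max([\pi]\cdot f,[\neg\pi]\cdot g)$. We always rewrite it in this way and count $\neg\pi$ among the atoms of the formula.

The size $|f|$ is the length of $f$, with each $q$ written as a fraction of binary integers. (In~\cite{Source}, the digits of $q$ are not counted.) Let $D_f$ be the product of the denominators of these fractions, with one factor for each convex combination. Then $\log D_f\le|f|$, where logarithms are binary. For $N\ge1$, let $G_N=\{0,\frac1N,\dots,\frac NN\}$.

\begin{lemma}\label{lem:grid}
All values of $f$ lie in $G_{D_f}$. In particular, all suprema and infima over non-empty sets in the semantics are attained.
\end{lemma}
\begin{proof}
By induction on $f$. For $r\in G_N$ and $r'\in G_{N'}$, the product, maximum and minimum lie in $G_{NN'}$. If $q$ has denominator $d$, then $qr+(1-q)r'\in G_{dNN'}$. The finite set $G_N$ contains $1$ and is closed under complements, suprema and infima. \qed
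\end{proof}

\section{Entailment Checking with a Single Query}\label{sec:single}

\subsection{Idea and Key Observations}

Consider $f=\sum_{i=1}^m2^{-i}[\psi_i]$, written as $m$ nested convex combinations with $q=\frac12$. If the atoms are logically independent, $f$ takes $2^m$ values, so the reduction of~\cite{Source} produces at least $2^m$ entailments. We keep its idea of comparing $f$ and $g$ through thresholds, and add three observations.

\medskip\noindent\emph{Observation 1: the threshold can be a variable.} By Lemma~\ref{lem:grid}, a relevant threshold has $O(|f|)$ bits. If these bits are free variables shared by both sides, one entailment covers all thresholds.

\medskip\noindent\emph{Observation 2: only the shorter operand needs a threshold of its own.} Giving a threshold to every subformula takes quadratically many bits in the example. Instead, we follow the path that always enters the longer operand, and we guess a lower bound for each operand that branches off. Once these guesses are made, each connective on the path is a simple function of one argument.

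\medskip\noindent\emph{Observation 3: the arithmetic can be done online.} The guesses cannot all be checked at the end of the path. A wand whose premise admits no extension of the heap holds vacuously, and nothing below it is examined. We therefore need a verdict for every prefix of the path that uses only the guesses made so far. One circuit of quasi-linear size delivers all these verdicts.

\subsection{Evaluating Compositions Online}

The functions in Observation~2 have the following form.

\begin{definition}
Let $e\ge1$ be an integer. An \emph{$e$-ramp} is a tuple $c=(\alpha,\beta,\lambda,\mu)\in G_e^4$ with $\alpha+\beta\le1$ and $\lambda\le\mu$. It denotes the non-decreasing function
\[
c\colon[0,1]\to[0,1],\qquad c(r)=\max(\lambda,\min(\mu,\alpha r+\beta)).
\]
\end{definition}

An $e$-ramp maps $G_N$ into $G_{eN}$. In circuits, we represent elements of $G_e$ by their binary numerators.

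\begin{lemma}\label{lem:ramps}
Let $c=(\alpha,\beta,\lambda,\mu)$ be an $e$-ramp and $c'=(\alpha',\beta',\lambda',\mu')$ an $e'$-ramp.
\begin{enumerate}
\item The \emph{dual} $r\mapsto1-c(1-r)$ is given by the $e$-ramp $(\alpha,\,1-\alpha-\beta,\,1-\mu,\,1-\lambda)$.
\item The composition $c\circ c'$ is given by the $ee'$-ramp $(\alpha\alpha',\,\alpha\beta'+\beta,\,c(\lambda'),\,c(\mu'))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item is a direct calculation. For the second, note that $\alpha\alpha'+\alpha\beta'+\beta\le\alpha+\beta\le1$. Monotonicity gives
\[
c(c'(r))=\max\bigl(c(\lambda'),\min(c(\mu'),c(\alpha'r+\beta'))\bigr).
\]
Here $c(\alpha'r+\beta')$ is $\alpha\alpha'r+\alpha\beta'+\beta$ clamped to $[\lambda,\mu]$. This clamping can be omitted, because $[c(\lambda'),c(\mu')]\subseteq[\lambda,\mu]$. \qed
\end{proof}

All our circuits are Boolean, with gates of fan-in at most two.

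\begin{lemma}\label{lem:online}
Let $N,e_1,\dots,e_m\ge1$ be integers and $L=2+m+\log N+\sum_i\log e_i$. In time polynomial in $L$, one can construct a circuit of size $\Ot(L)$ with the following properties.
\begin{enumerate}
\item Its inputs are a number $\theta\in G_N$ and an $e_i$-ramp $c_i$ for each $1\le i\le m$.
\item For $0\le j\le m$ and $t\in\{0,1\}$, it has an output gate $o_{j,t}$ that is true iff $C_j(t)\ge\theta$. Here $C_j=c_1\circ\dots\circ c_j$, and $C_0$ is the identity.
\item For $i>j$, there is no path from the inputs for $c_i$ to $o_{j,t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By divide and conquer, rounding the threshold to the precision that each segment of the sequence needs. The details are in Appendix~\ref{app:online}. \qed
\end{proof}

\subsection{Constructing Formulae with a Variable Threshold}\label{sec:threshold}

Let $\mathbf b$ be a vector of $\lfloor\log N\rfloor+1$ Boolean variables. Under an assignment, it spells a binary number $z$, and we put $\langle\mathbf b\rangle_N=\min(z,N)/N$. This ranges over exactly $G_N$. We construct $T_f^N(\mathbf b)\in\SLB[\A]$, with no free Boolean variables outside $\mathbf b$, such that
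\begin{equation}\label{eq:goal}
(s,h,\eta)\models T_f^N(\mathbf b)\qquad\text{iff}\qquad\sem f(s,h)\ge\langle\mathbf b\rangle_N.
\end{equation}
We use recursion on $|f|$, so we may assume~\eqref{eq:goal} for all shorter formulae. Write $\theta=\langle\mathbf b\rangle_N$ and $\mathbf b_0=\mathbf b$.

\paragraph{The heavy path.}
Let $f_0=f$, let $f_j$ be a longest operand of $f_{j-1}$, and stop at an atomic formula $f_m$. If $f_{j-1}$ is binary, let $u_j$ be its other operand. Take a fresh vector $\mathbf b_j$ and put
\[
\gamma_j=\langle\mathbf b_j\rangle_{D_{u_j}},\qquad S_j=T_{u_j}^{D_{u_j}}(\mathbf b_j).
\]
Thus $S_j$ says that $u_j$ is at least $\gamma_j$. If $f_{j-1}$ is unary, $\mathbf b_j$ is empty.

The following table assigns an $e_j$-ramp $p_j$ to each step. We list $f_j$ as the first operand, exchanging $q$ and $1-q$ if necessary, and $d$ is the denominator of $q$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
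\hline
f_{j-1}&p_j(r)&\text{tuple}&e_j\\\hline
q\cdot f_j+(1-q)\cdot u_j&qr+(1-q)\gamma_j&(q,(1-q)\gamma_j,0,1)&dD_{u_j}\\
f_j\cdot u_j,\ \ f_j\star u_j&r\gamma_j&(\gamma_j,0,0,1)&D_{u_j}\\
\max(f_j,u_j)&\max(r,\gamma_j)&(1,0,\gamma_j,1)&D_{u_j}\\
\min(f_j,u_j)&\min(r,\gamma_j)&(1,0,0,\gamma_j)&D_{u_j}\\
\text{any unary connective}&r&(1,0,0,1)&1\\\hline
\end{array}
\]
Note that $e_1\cdots e_m=D_f$.

Call $j$ \emph{positive} if the number of complements among $f_0,\dots,f_{j-1}$ is even, and \emph{negative} otherwise. Let $c_j$ be $p_j$ for positive $j$ and the dual of $p_j$ for negative $j$. With $C_j=c_1\circ\dots\circ c_j$, define
\[
U_j=\begin{cases}
\{r\in[0,1]\mid C_j(r)\ge\theta\}&\text{if $j$ is positive},\\
\{r\in[0,1]\mid C_j(1-r)<\theta\}&\text{if $j$ is negative}.
\end{cases}
\]
The set $U_j$ is upward closed in $[0,1]$ and depends only on $\mathbf b_0,\dots,\mathbf b_j$. Unfolding the definitions gives $U_0=[\theta,1]$ and, for $j\ge1$,
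\begin{equation}\label{eq:step}
r\in U_j\quad\text{iff}\quad
\begin{cases}
1-r\notin U_{j-1}&\text{if }f_{j-1}=1-f_j,\\
p_j(r)\in U_{j-1}&\text{otherwise}.
\end{cases}
\end{equation}

\paragraph{Distributing the circuit along the path.}
Take the circuit of Lemma~\ref{lem:online}. Precede it by subcircuits that compute $\theta$ from $\mathbf b_0$ and each $c_j$ from $\mathbf b_j$; each of them performs a constant number of arithmetic operations. The \emph{level} of a gate is the largest $j$ such that a variable of $\mathbf b_j$ has a path to it, or $0$ if there is no such $j$.

Introduce a fresh Boolean variable for each gate, and let $\mathbf z_j$ list those of level $j$. Let $\Def_j$ be a conjunction of clauses, constantly many per gate, stating that each gate of level $j$ has the value determined by its predecessors. It mentions only $\mathbf b_0,\dots,\mathbf b_j$ and $\mathbf z_0,\dots,\mathbf z_j$. For any values of its other variables, exactly one value of $\mathbf z_j$ satisfies it. An empty $\Def_j$ is omitted.

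Define literals $(\Zero_j,\One_j)$ as $(o_{j,0},o_{j,1})$ for positive $j$, and as $(\bar o_{j,1},\bar o_{j,0})$ for negative $j$. By Lemma~\ref{lem:online}(3), these gates have level at most $j$. So whenever $\Def_0,\dots,\Def_j$ hold, $\Zero_j$ expresses $0\in U_j$ and $\One_j$ expresses $1\in U_j$.

\paragraph{The formula.}
For $j=m,\dots,0$, let $T_j=\exists\mathbf z_j\colon(\Def_j\wedge B_j)$, with $B_j$ as follows.
\[
\begin{array}{l@{\qquad\qquad}l}
\hline
f_j&B_j\\\hline
{[\psi]}&\Zero_j\vee(\One_j\wedge\psi)\\
1-f_{j+1}&\neg T_{j+1}\\
\sup x\colon f_{j+1}&\exists x\colon T_{j+1}\\
\inf x\colon f_{j+1}&\forall x\colon T_{j+1}\\
{[\psi]}\wand f_{j+1}&\One_j\wedge(\psi\wand T_{j+1})\\
f_{j+1}\star u_{j+1}&\exists\mathbf b_{j+1}\colon(T_{j+1}\star S_{j+1})\\
\text{any other binary connective}&\exists\mathbf b_{j+1}\colon(T_{j+1}\wedge S_{j+1})\\\hline
\end{array}
\]
We set $T_f^N(\mathbf b)=T_0$.

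\paragraph{Correctness.}
We show by downward induction on $j$ that, for all states and all $\eta$ satisfying $\Def_0,\dots,\Def_{j-1}$,
\begin{equation}\label{eq:inv}
(s,h,\eta)\models T_j\qquad\text{iff}\qquad\sem{f_j}(s,h)\in U_j.
\end{equation}
For $j=0$ this is~\eqref{eq:goal}. Since $\Def_j$ determines $\mathbf z_j$ uniquely, we may assume that $\eta$ also satisfies $\Def_j$ and consider $B_j$ in place of $T_j$.

\medskip\noindent\emph{Atoms.} If $\psi$ fails, the value is $0$ and $B_j$ says $0\in U_j$. If $\psi$ holds, the value is $1$ and $B_j$ says that $0\in U_j$ or $1\in U_j$. By upward closure, this is equivalent to $1\in U_j$.

\medskip\noindent\emph{Complements.} By the induction hypothesis, $B_j$ says $\sem{f_{j+1}}(s,h)\notin U_{j+1}$. By~\eqref{eq:step}, this is equivalent to $1-\sem{f_{j+1}}(s,h)\in U_j$.

\medskip\noindent\emph{Quantifiers.} Here $U_{j+1}=U_j$. The maximum of a finite non-empty set lies in an upward closed set iff some element does. Its minimum does iff all elements do. The set of values in question is finite by Lemma~\ref{lem:grid}.

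\medskip\noindent\emph{Wands.} Again $U_{j+1}=U_j$. The value of $f_j$ is the minimum of the finite set that consists of $1$ and all values $\sem{f_{j+1}}(s,h\uplus h')$ with $h'$ disjoint from $h$ and $(s,h')\models\psi$. The formula $B_j$ says that all elements of this set lie in $U_j$.

\medskip\noindent\emph{Pointwise binary connectives.} Write $\odot$ for the operation, which is non-decreasing in both arguments. Let $r$ and $r'$ be the values of $f_{j+1}$ and $u_{j+1}$. By the induction hypothesis, by~\eqref{eq:goal} for $u_{j+1}$, and by~\eqref{eq:step}, $B_j$ holds iff
\[
r\odot\gamma\in U_j\quad\text{for some }\gamma\in G_{D_{u_{j+1}}}\text{ with }\gamma\le r'.
\]
This implies $r\odot r'\in U_j$ by monotonicity. For the converse take $\gamma=r'$, which Lemma~\ref{lem:grid} allows.

\medskip\noindent\emph{Separating conjunctions.} Apply the previous argument to each split $h=h_1\uplus h_2$. It shows that $B_j$ holds iff $\sem{f_{j+1}}(s,h_1)\cdot\sem{u_{j+1}}(s,h_2)\in U_j$ for some split. This holds iff the largest such product lies in $U_j$.

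\medskip\noindent This proves~\eqref{eq:inv}. Adding a size estimate, we obtain:

\begin{theorem}\label{thm:threshold}
For every $f\in\QSL[\A]$ and $N\ge1$, the formula $T_f^N(\mathbf b)$ satisfies~\eqref{eq:goal}. It has size $\Ot(|f|+\log N)$ and can be computed in time polynomial in $|f|+\log N$.
\end{theorem}
\begin{proof}
We have $m\le|f|$ and $\sum_j\log e_j=\log D_f\le|f|$. By Lemma~\ref{lem:online} and the bounds for arithmetic circuits recalled in Appendix~\ref{app:online}, the part of $T_0$ outside the $S_j$ has size $\Ot(|f|+\log N)$.

Each $S_j$ occurs once. The $u_j$ are disjoint subformulae of $f$ with $|u_j|\le|f|/2$ and $\log D_{u_j}\le|u_j|$. Hence the recursion has depth at most $\log|f|$, and the calls at each positive depth contribute $\Ot(|f|)$ in total. Writing out variable names costs another logarithmic factor. There are at most $|f|$ calls, and each takes polynomial time. \qed
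\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\A$ contain all equalities and disequalities between variables. Given $f,g\in\QSL[\A]$ with $n=|f|+|g|$, one can compute in polynomial time formulae $\varphi_f,\varphi_g\in\SL[\A]$ of size $\Ot(n)$ such that
\[
f\models g\qquad\text{iff}\qquad\varphi_f\models\varphi_g.
\]
The formula $\varphi_f$ has one $\neg$ for each complement of $f$, one $\forall$ for each $\inf$, one $\star$ for each $\star$, and one wand with the same premise for each wand. Apart from these, it uses only the atoms of $f$, equalities, disequalities, $\wedge$, $\vee$ and $\exists$. The same holds for $\varphi_g$ and $g$.
\end{theorem}
\begin{proof}
Let $N=D_f$. Then
\begin{equation}\label{eq:single}
f\models g\qquad\text{iff}\qquad T_f^N(\mathbf b)\models T_g^N(\mathbf b).
\end{equation}
The forward direction follows from~\eqref{eq:goal}. For the converse, given $(s,h)$, use Lemma~\ref{lem:grid} to choose $\eta$ with $\langle\mathbf b\rangle_N=\sem f(s,h)$.

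Now take a fresh variable $w$, and a fresh variable $x_b$ for each Boolean variable $b$. Replace $b$ by $x_b=w$, replace $\bar b$ by $x_b\ne w$, and replace $\exists b$ by $\exists x_b$. Call the results $\varphi_f$ and $\varphi_g$.

For a stack $s$, let $\eta_s(b)=1$ iff $s(x_b)=s(w)$. A structural induction shows that $(s,h)$ satisfies a rewritten formula iff $(s,h,\eta_s)$ satisfies the original one. In the case $\exists b$, it uses that varying $x_b$ produces both truth values and affects no atom of $f$ or $g$. Moreover, every assignment to the Boolean variables arises as $\eta_s$ after changing $s$ on the fresh variables only. So $\varphi_f\models\varphi_g$ is equivalent to the right side of~\eqref{eq:single}. The bounds follow from Theorem~\ref{thm:threshold}, and the shape of the formulae from the table for $B_j$. \qed
\end{proof}

\section{Avoiding Additional Quantifiers}\label{sec:cells}

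Many decidable fragments of $\SL$ are quantifier-free, and the reduction of~\cite{Source} maps quantifier-free formulae to quantifier-free formulae. To achieve this at polynomial cost, we store the quantified bits in the heap.

Encoding bits by cells is a familiar device in hardness proofs~\cite{CYO,DRVZ}. Here it meets two obstacles. A bit may be needed on both sides of a separating conjunction, although a cell can go to only one side. Also, the atoms are arbitrary, so they must never see the extra cells. We overcome both by giving every \emph{occurrence} of a literal its own pair of cells.

In this section, $\A$ also contains $\true$, $\emp$ and all points-to atoms. Every wand in $f$ and $g$ has a premise $x\mapsto(y_1,\dots,y_k)$ whose \emph{address variable} $x$ is bound nowhere in $f$ or $g$.

In~\eqref{eq:single}, replace the literals of the free vector $\mathbf b$, and only those, by equalities and disequalities as above. This gives an equivalent entailment $\chi_1\models\chi_2$ without free Boolean variables, in which each Boolean variable is quantified once.

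For each occurrence $i$ of a literal in $\chi_1$ or $\chi_2$, take fresh \emph{marker variables} $t_i^0,t_i^1$. Let $P_i^v$ be the atom $t_i^v\mapsto(t_i^v,\dots,t_i^v)$. An occurrence inside a subformula $\chi$ is \emph{open} in $\chi$ if its variable is free in $\chi$, and \emph{closed} otherwise. Put
\[
K_\chi=\bigsep_{i\text{ open in }\chi}(P_i^0\vee P_i^1)\ \star\bigsep_{i\text{ closed in }\chi}(P_i^0\star P_i^1),
\]
where an empty separating conjunction is $\emp$.

The translation $\sharp$ has a parameter $W\in\SL[\A]$ that contains no marker variables. In this section $W=\true$; another choice is used in Section~\ref{sec:guarded}. The translation leaves atoms unchanged and commutes with $\exists x$, $\forall x$ and $\psi\wand\cdot$. Its other clauses are
\begin{align*}
b^\sharp&=P_i^1\star W,\qquad\bar b^\sharp=P_i^0\star W\qquad\text{at occurrence }i,\\
(\neg\chi)^\sharp&=(K_\chi\star W)\wedge\neg\chi^\sharp,\\
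(\chi\circ\xi)^\sharp&=(\chi^\sharp\star K_\xi)\circ(\xi^\sharp\star K_\chi)\qquad\text{for }\circ\in\{\wedge,\vee\},\\
(\chi\star\xi)^\sharp&=\bigl(\chi^\sharp\wedge(K_\chi\star W)\bigr)\star\bigl(\xi^\sharp\wedge(K_\xi\star W)\bigr),\\
(\exists b\colon\chi)^\sharp&=\Bigl(\bigl(\bigsep_{i\in I}P_i^0\bigr)\vee\bigl(\bigsep_{i\in I}P_i^1\bigr)\Bigr)\star\chi^\sharp,
\end{align*}
where $I$ is the set of occurrences of $b$ and $\bar b$. The last clause chooses a truth value by discarding the cells of the opposite value.

Call $(s,h)$ \emph{admissible} if $s$ maps the marker variables to pairwise distinct locations that lie outside $\mathrm{dom}(h)$ and differ from the values of all address variables. For such a state, let $\kappa_\chi(\eta)$ be the following heap. It has the cells of both $P_i^0$ and $P_i^1$ for each occurrence $i$ closed in $\chi$. It has the cell of $P_i^{\eta(b)}$ for each occurrence $i$ of $b$ or $\bar b$ open in $\chi$. Finally, let $\models_W$ be satisfaction in which $\star$ may only split the heap into two models of $W$. For $W=\true$, this is ordinary satisfaction.

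\begin{lemma}\label{lem:cells}
Let $\chi$ be a subformula of $\chi_1$ or $\chi_2$. Suppose that $W=\true$, or that $\chi$ contains neither wands nor first-order quantifiers. Then, for all admissible $(s,h)\models W$ and all $\eta$,
\[
(s,h\uplus\kappa_\chi(\eta))\models\chi^\sharp\qquad\text{iff}\qquad(s,h,\eta)\models_W\chi.
\]
\end{lemma}
\begin{proof}
By structural induction; the cases are in Appendix~\ref{app:cells}. \qed
\end{proof}

Let $\Delta$ be the conjunction of all $x\ne t$, for address variables $x$ and marker variables $t$. It is omitted if empty. Consider the entailment
\begin{equation}\label{eq:cells}
\Delta\wedge(K_{\chi_1}\star K_{\chi_2}\star W)\wedge(\chi_1^\sharp\star K_{\chi_2})\quad\models\quad\chi_2^\sharp\star K_{\chi_1}.
\end{equation}

\begin{lemma}\label{lem:top}
If the hypothesis of Lemma~\ref{lem:cells} holds for $\chi_1$ and $\chi_2$, then~\eqref{eq:cells} holds iff $(s,h)\models_W\chi_1$ implies $(s,h)\models_W\chi_2$ for all $(s,h)\models W$.
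\end{lemma}
\begin{proof}
All occurrences are closed in $\chi_1$ and $\chi_2$, so $\eta$ plays no role. The models of the first two conjuncts of~\eqref{eq:cells} are exactly the states $(s,h\uplus\kappa_{\chi_1}\uplus\kappa_{\chi_2})$ with $(s,h)$ admissible and $(s,h)\models W$. In such a state, the only subheap satisfying $K_{\chi_1}$ is $\kappa_{\chi_1}$, and likewise for $\chi_2$. By Lemma~\ref{lem:cells}, the third conjunct therefore says $(s,h)\models_W\chi_1$, and the right side says $(s,h)\models_W\chi_2$.

It remains to drop admissibility. Since $\Locs$ is infinite, every state becomes admissible after a change of the marker variables. These do not occur in $W$, $\chi_1$ or $\chi_2$. \qed
\end{proof}

\begin{theorem}\label{thm:noquant}
Let $\A$ contain $\true$, $\emp$, and all equalities, disequalities and points-to atoms. Let $f,g\in\QSL[\A]$ with $n=|f|+|g|$, and suppose that each of their wands has a points-to premise whose address variable is nowhere bound. Then one can compute in polynomial time an $\SL[\A]$ entailment of size $\Ot(n^2)$ that holds iff $f\models g$.

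It has one $\neg$, $\exists$, $\forall$ or wand for each complement, $\sup$, $\inf$ or wand of the input, respectively. Apart from these, it uses only $\wedge,\vee,\star$, the atoms of $f$ and $g$, and the atoms just listed.
\end{theorem}
\begin{proof}
Take~\eqref{eq:cells} with $W=\true$ and apply Lemma~\ref{lem:top}. The formulae $\chi_1$ and $\chi_2$ have $\Ot(n)$ subformulae, and each clause of $\sharp$ adds $\Ot(n)$ symbols. The formula $\Delta$ also has size $\Ot(n^2)$. The translation removes all Boolean quantifiers and duplicates no subformula. \qed
\end{proof}

\section{Application: Tight Complexity Bounds}\label{sec:app}

Because our reductions run in polynomial time, upper bounds for $\SL$ carry over to $\QSL$ without the loss of an exponential.

\subsection{Existential Formulae and Symbolic Heaps}

Let $\A_0$ consist of $\true$, $\emp$, the points-to atoms, and all $x=y$, $x\ne y$, $x=y\wedge\emp$ and $x\ne y\wedge\emp$. Call a formula of $\QSL[\A_0]$ \emph{existential} if it contains no complement and no $\inf$, and all its wands have points-to premises. The \emph{quantitative symbolic heaps} of~\cite{Source} are the existential formulae that use only Boolean choice, convex combination, $\sup$ and $\star$.

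Call an $\SL[\A_0]$ formula \emph{simple} if it is built from atoms by $\wedge$, $\vee$, $\star$ and wands with points-to premises.

\begin{lemma}\label{lem:small}
Let $\chi$ and $\xi$ be simple, with $v$ variables in total. If $\chi\models\exists\mathbf y\colon\xi$ fails, then it has a countermodel with at most $v+1$ cells.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:small}. \qed
\end{proof}

\begin{theorem}\label{thm:ex}
Entailment between existential formulae of $\QSL[\A_0]$ is $\Pi_2^P$-complete. It is $\Pi_2^P$-hard already for quantitative symbolic heaps.
\end{theorem}
\begin{proof}
The negation of a pure atom of $\A_0$ is equivalent to such an atom. So Theorem~\ref{thm:main} yields an entailment between formulae built from $\A_0$ by $\wedge,\vee,\star,\exists$ and wands with points-to premises. Rename bound variables apart. Existential quantifiers then commute with $\wedge$, $\vee$ and $\star$. As observed in~\cite{Source}, they also commute with these wands, because the premise has at most one model for a given stack. After dropping the quantifier prefix on the left, we have an entailment $\chi\models\exists\mathbf y\colon\xi$ of polynomial size with $\chi,\xi$ simple.

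By Lemma~\ref{lem:small}, it suffices to consider heaps with at most $v+1$ cells. Such a state and a tuple of witnesses for $\mathbf y$ involve at most $M=2v+(k+1)(v+1)$ values. Satisfaction is invariant under permutations of $\Vals$ that preserve $\Locs$. Hence the state can be moved into a fixed pool of $M$ locations and $\min(M,|\Vals\setminus\Locs|)$ other values. Any witnesses can then be moved into the pool while the state stays fixed.

Checking either side on such a state is in \textsc{NP}: guess the witnesses, the disjuncts and the splits, and note that each wand has at most one extension to examine. Thus the existence of a countermodel is in $\Sigma_2^P$.

For hardness (cf.~\cite{AGHKO}), take a $\forall^*\exists^*$ quantified Boolean sentence with a matrix in 3-CNF. Write its literals as $x_b=w$ and $x_b\ne w$. Translate a clause $\pi_1\vee\pi_2\vee\pi_3$ into
\[
[\pi_1]\cdot[\true]+[\neg\pi_1]\cdot\bigl([\pi_2]\cdot[\true]+[\neg\pi_2]\cdot[\pi_3]\bigr).
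\]
Join the clauses by $\star$, which multiplies heap-independent formulae, and bind the existential variables by $\sup$. Then $[\true]$ entails the result iff the sentence is true. \qed
\end{proof}

Let $C$ be a program of the language $\mathsf{hpGCL}$ of~\cite{Source} that has no loops, allocation or arithmetic, and whose guards are equalities and disequalities. Let $f,g$ be quantitative symbolic heaps. By~\cite[Lemma~2]{Source}, the weakest liberal preexpectation $\mathsf{wlp}\sem C(f)$ is a computable existential formula. Decidability of the upper bound $\mathsf{wlp}\sem C(f)\models g$ is~\cite[Thm.~9]{Source}. Theorem~\ref{thm:ex} allows wands on both sides, so it also gives the other direction.

\begin{corollary}
For such $C$, $f$ and $g$, the lower bound $g\models\mathsf{wlp}\sem C(f)$ is decidable.
\end{corollary}

\subsection{Quantifier-Free Formulae}

Let $k=1$ and $\Locs=\Vals$. Let $\mathsf{ls}(x,y)$ say that the heap is exactly an acyclic list segment from $x$ to $y$. Satisfiability of quantifier-free $\SL[\A_0]$ formulae is \textsc{PSpace}-complete, with or without wands~\cite{CYO}. Without wands, it stays in \textsc{PSpace} when $\mathsf{ls}$ is added~\cite{DLM}.

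\begin{theorem}\label{thm:pspace}
Let $k=1$ and $\Locs=\Vals$. Entailment between $\QSL$ formulae without $\sup$ and $\inf$ is \textsc{PSpace}-complete in each of the following cases:
\begin{enumerate}
\item the atoms are those of $\A_0$ and list segments, and there are no wands;
\item the atoms are those of $\A_0$, and all wands have points-to premises.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:noquant} gives a quantifier-free entailment $\chi\models\xi$, which has no wands in the first case and no list segments in the second. We test $\chi\wedge\neg\xi$ for satisfiability.

For hardness, take a quantifier- and wand-free $\SL[\A_0]$ formula. Put its atoms in brackets, and replace $\neg,\wedge,\vee$ by complement, $\min$, $\max$. The result is the indicator function of the formula, so it entails $[x\ne x]$ iff the formula is unsatisfiable. \qed
\end{proof}

\subsection{Guarded Formulae with Inductive Predicates}\label{sec:guarded}

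We now work in the setting of Matheja, Pagel and Zuleger~\cite{MPZ}. The record length is not fixed there, which does not affect our constructions. The input includes a system of inductive definitions whose rules are symbolic heaps and satisfy three conditions:
\begin{itemize}
\item \emph{progress}: each rule allocates exactly one cell, at its first parameter;
\item \emph{connectivity}: the first argument of each predicate call in a rule is a field of that cell;
\item \emph{establishment}: each existential variable of a rule is eventually allocated.
\end{itemize}
A \emph{spatial atom} is $\emp$, a points-to atom, $x=y\wedge\emp$, $x\ne y\wedge\emp$, or a predicate call. We use two known results. Satisfiability of formulae built from spatial atoms by $\star$, $\wedge$, $\vee$ and guarded negation $\chi\wedge\neg\xi$ is in \textsc{2ExpTime}~\cite{MPZ}. Entailment between two predicate calls is \textsc{2ExpTime}-hard~\cite{EIP-hard}.

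Call a $\QSL$ formula \emph{guarded} if it is built from formulae $[a]$, with $a$ a spatial atom, by the following operations: Boolean choice on an equality or disequality, convex combination, product, $\max$, $\min$, $\star$, and $f\cdot(1-g)$.

\begin{theorem}\label{thm:guarded}
Entailment between guarded $\QSL$ formulae over progressing, connected and established inductive definitions is \textsc{2ExpTime}-complete.
\end{theorem}
\begin{proof}
Hardness holds already for entailments $[a]\models[a']$.

For the upper bound, let $W$ be the separating conjunction of the formulae $\emp\vee a$, one for each occurrence of a spatial atom $a$ in $f$ or $g$. Define $W_u$ likewise for a guarded subformula $u$. Then $\emp\models W_u\models W$. We claim that
\begin{equation}\label{eq:support}
\sem u(s,h)>0\quad\text{implies}\quad(s,h)\models W_u.
\end{equation}
This is clear for atoms. If a separating conjunction is positive, both operands are positive on the two parts of some split. If any other compound guarded formula is positive, one of its guarded operands is positive on the same heap. So~\eqref{eq:support} follows by induction.

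Suppose $(s,h)\models W$. The maximum that defines $\sem{u\star u'}(s,h)$ is then attained at a split into two models of $W$. If the maximum is positive, this follows from~\eqref{eq:support}. If it is zero, take $h$ and the empty heap. Hence the proof of~\eqref{eq:inv} remains valid for $\models_W$ on models of $W$: there are no first-order quantifiers or wands, and the case of $\star$ only needs one maximizing split.

By~\eqref{eq:support}, $f$ is zero outside the models of $W$. Therefore $f\models g$ iff $(s,h)\models_W\chi_1$ implies $(s,h)\models_W\chi_2$ for all $(s,h)\models W$. By Lemma~\ref{lem:top}, this is equivalent to~\eqref{eq:cells} for our choice of $W$. The conjunct $\Delta$ is absent.

Finally, change $\sharp$ on pure equalities and disequalities to $\pi^\sharp=(\pi\wedge\emp)\star W$. This agrees with $\pi$ on models of $W$, so Lemmas~\ref{lem:cells} and~\ref{lem:top} still hold. Now~\eqref{eq:cells} is an entailment $\chi\models\xi$ of polynomial size that contains only spatial atoms and only guarded negations. The procedure of~\cite{MPZ} decides satisfiability of $\chi\wedge\neg\xi$ in doubly exponential time. \qed
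\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Quantitative entailments.}
The closest work is~\cite{Source}. The logic, the finiteness of its value sets, and the comparison of formulae by thresholds are due to its authors. So are the threshold rules for the single connectives, which our table for $B_j$ adapts. For symbolic heaps, they reduce to a \textsc{PSpace} fragment from~\cite{EIP-BSR}. Together with their size bound this gives exponential space, and it allows wands only on the left. Similarly, passing exponentially long formulae to the procedures of~\cite{DLM} and~\cite{MPZ} would give only exponential space and triply exponential time. For classical symbolic heaps with existential quantifiers, $\Pi_2^P$-completeness was shown by Antonopoulos et al.~\cite{AGHKO}.

\paragraph{Automation for probabilistic program logics.}
Basg\"oze et al.~\cite{TEDD} use decision diagrams to make weakest preexpectation reasoning scale. Ascari and D'Osualdo~\cite{AD} automate entailments in a probabilistic separation logic where separation means independence. Their assertions describe distributions, so their problem differs from ours.

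\paragraph{Techniques.}
We combine several known ideas. Heavy paths are due to Sleator and Tarjan~\cite{ST}. Summarizing a path by a function from a class closed under composition is the principle of tree contraction~\cite{MR}. The recursion in Lemma~\ref{lem:online} is in the spirit of online multiplication~\cite{FS}, and the encoding of gates by variables is Tseitin's~\cite{Tseitin}. Heap cells represent Boolean variables in the hardness proofs of~\cite{CYO,DRVZ}; the latter also guards negation by a separating conjunction of optional cells, much like our formula $W$. Demri, Lozes and Mansutti~\cite{DLM} store first-order variables in cells and point out the difficulty that $\star$ causes for such encodings.

\section{Discussion and Conclusion}\label{sec:concl}

Once equalities and disequalities are available, entailment in the quantitative separation logic of~\cite{Source} reduces to one classical entailment that is larger only by a polylogarithmic factor. Under the hypotheses of Theorem~\ref{thm:noquant}, a nearly quadratic entailment does the same without new quantifiers. For the three fragments of Section~\ref{sec:app}, this determines the complexity of quantitative entailment.

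Our bounds refer to the length of the $\QSL$ formulae. A weakest liberal preexpectation can itself be exponentially longer than its program, and we do not address that growth. We also have not implemented the reductions, and fast arithmetic circuits have large constants. Two natural next steps are an experimental comparison with the enumeration of thresholds, and an extension of Theorem~\ref{thm:noquant} to arbitrary wand premises.

\appendix

\section{Proof of Lemma~\ref{lem:online}}\label{app:online}

We use a standard fact~\cite{SS}, \cite[Ch.~3]{Wegener}. Addition, subtraction, comparison, multiplication and division with remainder of $\ell$-bit integers have circuits of size $\Ot(\ell)$, constructible in time polynomial in $\ell$.

The outputs $o_{0,t}$ are plain comparisons, so let $m\ge1$. For $0\le i<j\le m$, put
\[
E_{ij}=e_{i+1}\cdots e_j,\qquad C_{ij}=c_{i+1}\circ\dots\circ c_j.
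\]
By Lemma~\ref{lem:ramps}, $C_{ij}$ is given by an $E_{ij}$-ramp. Let $\tau_{ij}\in\{0,\dots,E_{ij}+1\}$ be the number of $r\in G_{E_{ij}}$ with $C_i(r)<\theta$. Since $C_i$ is non-decreasing,
\begin{equation}\label{eq:tau}
C_i(r)\ge\theta\quad\text{iff}\quad r\ge\tau_{ij}/E_{ij}\qquad\text{for all }r\in G_{E_{ij}}.
\end{equation}

We build a module $M_{ij}$ with inputs $\tau_{ij}$ and $c_{i+1},\dots,c_j$. It outputs a ramp for $C_{ij}$ and the bits $o_{l,t}$ for $i<l\le j$. The whole circuit is $M_{0m}$, applied to $\tau_{0m}=\lceil\theta E_{0m}\rceil$.

\medskip\noindent\emph{The case $j=i+1$.} The module returns $c_j$. Since $c_j(t)\in G_{e_j}$, by~\eqref{eq:tau} the bit $o_{j,t}$ is the result of the comparison $c_j(t)\ge\tau_{ij}/e_j$.

\medskip\noindent\emph{The case $j>i+1$.} Let $l=\lfloor(i+j)/2\rfloor$ and $\rho=\tau_{ij}/E_{ij}$. Since $G_{E_{il}}\subseteq G_{E_{ij}}$, equivalence~\eqref{eq:tau} shows that $\tau_{il}$ counts the integers $0\le z\le E_{il}$ with $zE_{lj}<\tau_{ij}$. As $\tau_{ij}\le E_{ij}+1$, this gives
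\[
\tau_{il}=\lceil\tau_{ij}/E_{lj}\rceil.
\]
Pass this number to $M_{il}$, which returns $C_{il}=(\alpha,\beta,\lambda,\mu)$.

For $r\in G_{E_{lj}}$ we have $C_{il}(r)\in G_{E_{ij}}$. By~\eqref{eq:tau}, $C_l(r)=C_i(C_{il}(r))\ge\theta$ holds iff $C_{il}(r)\ge\rho$. Therefore
\[
\tau_{lj}=\begin{cases}
0&\text{if }C_{il}(0)\ge\rho,\\
E_{lj}+1&\text{if }C_{il}(1)<\rho,\\
\lceil E_{lj}(\rho-\beta)/\alpha\rceil&\text{otherwise}.
\end{cases}
\]
To justify the last line, note that there $\lambda\le C_{il}(0)<\rho\le C_{il}(1)\le\mu$. So $C_{il}(r)\ge\rho$ iff $\alpha r+\beta\ge\rho$. Taking $r=0$ and $r=1$ gives $\beta<\rho\le\alpha+\beta$, and in particular $\alpha>0$.

Pass $\tau_{lj}$ to $M_{lj}$, and compute $C_{ij}=C_{il}\circ C_{lj}$ by Lemma~\ref{lem:ramps}.

\medskip\noindent\emph{Dependencies.} The gates for $C_{ij}$ are connected only to the inputs $c_{i+1},\dots,c_j$. By induction from the top module downwards, the gates for $\tau_{ij}$ are connected only to $\theta,c_1,\dots,c_i$. Indeed, $\tau_{il}$ is computed from $\tau_{ij}$, and $\tau_{lj}$ from $\tau_{ij}$ and $C_{il}$. Since $o_{j,t}$ is computed from $\tau_{j-1,j}$ and $c_j$, property~3 follows.

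\medskip\noindent\emph{Size.} The numbers $E_{ij}$ are constants of the circuit. Outside its two submodules, $M_{ij}$ performs a constant number of arithmetic operations and selections on integers with $O(1+\log E_{ij})$ bits. The modules at one recursion depth cover disjoint sets of steps, so together they need $\Ot(L)$ gates. There are $O(\log L)$ depths, and computing $\tau_{0m}$ takes $\Ot(L)$ further gates. The construction takes polynomial time. \qed

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

We omit the argument $\eta$ of $\kappa$ when it does not change. We use the following consequence of admissibility. If $\chi$ and $\xi$ are the two operands of a binary connective, then the only subheap of $h\uplus\kappa_\chi\uplus\kappa_\xi$ that satisfies $K_\chi$ is $\kappa_\chi$, and symmetrically for $\xi$. The reason is that $K_\chi$ demands both cells of each closed occurrence and one cell of each open occurrence, and for an open occurrence only one is present.

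\medskip\noindent\emph{Atoms.} The heap $\kappa_\psi$ is empty, and $\psi^\sharp=\psi$.

\medskip\noindent\emph{Literals.} At occurrence $i$ of $b$ or $\bar b$, the heap $\kappa$ is the cell of $P_i^{\eta(b)}$. Since $(s,h)\models W$, the formula $P_i^v\star W$ holds on $h\uplus\kappa$ iff $\eta(b)=v$.

\medskip\noindent\emph{Negation.} We have $\kappa_{\neg\chi}=\kappa_\chi$, and $K_\chi\star W$ holds on $h\uplus\kappa_\chi$. The claim follows from the induction hypothesis.

\medskip\noindent\emph{Conjunction and disjunction.} The heap is $h\uplus\kappa_\chi\uplus\kappa_\xi$. By the observation above, it satisfies $\chi^\sharp\star K_\xi$ iff $h\uplus\kappa_\chi$ satisfies $\chi^\sharp$. The other operand is symmetric. Apply the induction hypothesis to both.

\medskip\noindent\emph{Separating conjunction.} Consider a split of $h\uplus\kappa_\chi\uplus\kappa_\xi$. Its parts satisfy $K_\chi\star W$ and $K_\xi\star W$ iff they are $h_1\uplus\kappa_\chi$ and $h_2\uplus\kappa_\xi$, where $h=h_1\uplus h_2$ and both $(s,h_1)$ and $(s,h_2)$ satisfy $W$. These two states are admissible. The induction hypothesis now gives exactly the clause of $\models_W$ for $\star$.

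\medskip\noindent\emph{Boolean quantifiers.} The heap $\kappa_{\exists b\colon\chi}(\eta)$ contains both cells of each $i\in I$. Removing the cells of all $P_i^0$ with $i\in I$ leaves $\kappa_\chi(\eta[b:=1])$. Removing those of all $P_i^1$ leaves $\kappa_\chi(\eta[b:=0])$. These are the only two ways to satisfy the first factor of $(\exists b\colon\chi)^\sharp$. Apply the induction hypothesis to each.

\medskip\noindent\emph{First-order quantifiers.} Here $W=\true$. The bound variable is neither a marker variable nor an address variable. Changing its value therefore preserves both admissibility and $\kappa$, and the induction hypothesis applies to each value.

\medskip\noindent\emph{Wands.} Again $W=\true$. For the given stack, the premise has at most one model. If it has none, both sides hold. Otherwise the model is one cell, whose address differs from all marker locations. This cell is disjoint from $h$ iff it is disjoint from $h\uplus\kappa$. If it is not disjoint, both sides hold. If it is, adding it to $h$ preserves admissibility, and the induction hypothesis applies. \qed

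\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Let $V$ be the set of the $v$ variables. Given a stack $s$, call a cell \emph{anonymous} if its address is not in $s(V)$. For every simple formula $\zeta$ over $V$ and every model $(s,h)$ of $\zeta$, we claim:
\begin{enumerate}
\item[(a)] Deleting anonymous cells from $h$ yields a model of $\zeta$.
\item[(b)] If $h$ has an anonymous cell, then adding any cells to $h$ yields a model of $\zeta$.
\end{enumerate}

We argue by induction on $\zeta$. An atom of $\A_0$ that holds on a heap with an anonymous cell is pure, which settles the base case. Conjunction and disjunction are immediate. For $\star$, in (a) we delete the cells from both parts. In (b) we add all new cells to a part that has an anonymous cell.

Let $\zeta$ be $\psi\wand\zeta'$. If $\psi$ has no model with stack $s$, there is nothing to show. Otherwise its model is a single cell, which is not anonymous. In (a), this cell can be added after the deletion iff it could be added before. In (b), if it can be added to the larger heap, it can also be added to $h$. In both cases, whenever it can be added to the modified heap, $h$ together with this cell satisfies $\zeta'$, and the induction hypothesis for $\zeta'$ applies.

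Now let $(s,h)$ be a countermodel of $\chi\models\exists\mathbf y\colon\xi$ with more than $v+1$ cells. At most $v$ of them are not anonymous. Delete anonymous cells until a heap $h'$ with exactly $v+1$ cells remains. By (a), $(s,h')\models\chi$.

Suppose that $(s',h')\models\xi$ for some $s'$ that differs from $s$ only on $\mathbf y$. Since $h'$ has more than $v$ cells, one of them is anonymous for $s'$. By (b), $(s',h)\models\xi$, contrary to the choice of $(s,h)$. Hence $(s,h')$ is a countermodel. \qed

\end{document}
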